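# Minimizing Submodular Hamming Distances from Their Sum Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a centroid of $m$ known sets, each with its own submodular Hamming metric, can be found when only the total distance can be evaluated. With a separate oracle for each metric, a 2-approximation is known. With an oracle for the sum, we show that the approximation threshold is exactly $m-1$ for every fixed $m\ge 2$. A deterministic algorithm comes within $\epsilon$ of this factor, and beating it by $\epsilon$ takes exponentially many queries. If only $d$ of the metrics are distinct, the threshold lies between $d-1$ and $d+2$. Under a cardinality constraint we obtain the factor $m+O(\sqrt n)$ on $n$ elements, which is optimal up to $O(\sqrt{\log n})$.

## 1 Introduction

An objective built from several distances is often easier to evaluate than to take apart. For a sum of submodular functions this causes no difficulty, since the sum is submodular and can be minimized from its values. We ask what happens for a sum of submodular *distances*.

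Let $V=\{1,\dots,n\}$. A *polymatroid* function $f:2^V\to\mathbb R_+$ is monotone and submodular with $f(\emptyset)=0$. It is *positive* if it vanishes only at $\emptyset$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. For positive polymatroids, Gillenwater, Iyer, Lusch, Kidambi and Bilmes [1] call $f(A\triangle B)$ a *submodular Hamming (SH) metric*, and they study the problem

$$\text{SH-min:}\qquad \min_{A\in\mathcal C}F(A),\qquad F(A)=\sum_{i=1}^m f_i(A\triangle B_i).$$

An instance is *homogeneous* if the $f_i$ coincide and *heterogeneous* otherwise.

Section 4 of [1] names two resources for this problem: an oracle for $F$, and the sequence $\mathcal B=(B_1,\dots,B_m)$. Theorem 4.1 there shows that $\mathcal B$ is necessary. Our question is whether these two resources are *sufficient*. We call this the **sum-oracle model**.

The algorithms of [1] do not answer the question. Union-Split, the 2-approximation, evaluates each $f_i$ separately, as does the constrained algorithm Major-Min. Best-B, which returns the best of the $B_i$, needs only the sum, but its factor $2-2/m$ requires homogeneity. We know of no earlier guarantee for general heterogeneous instances in the sum-oracle model. Other weakened oracles have been studied recently, including comparisons for symmetric submodular minimization [2] and feasible queries for monotone maximization [3]. Those results concern submodular objectives, and $F$ need not be submodular.

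Our main result is that the sum-oracle threshold is $m-1$. Separate access to the $f_i$ is therefore indispensable for a 2-approximation once $m\ge4$. Tables 1 and 2 summarize the bounds. With separate oracles, our constrained algorithm also improves the worst-case factor $n$ of Major-Min to $O(\sqrt n)$.

**Table 1.** Hardness of heterogeneous SH-min. Uncited entries are proved here, and arbitrarily small $\epsilon$ terms are omitted.

| | Unconstrained | Cardinality-constrained |
|---|---|---|
| Separate oracles | $4/3$ [1] | $\Omega(\sqrt{n/\log n})$ [4] |
| Sum oracle | $m-1$ for fixed $m$; $\Omega(m)$ for $m\le e^{cn}$ | $\Omega(m+\sqrt{n/\log n})$ for $m\le e^{cn}$ |

**Table 2.** Worst-case approximation guarantees, with the same conventions.

| | Unconstrained | Cardinality-constrained |
|---|---|---|
| Separate oracles | $2$ [1] | $n$ [1], improved to $4\sqrt n+8$ |
| Sum oracle | $\min\{m-1,\ d+2\}$ | $m+4\sqrt n+6$ |

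Section 2 motivates the model. Section 3 establishes the properties of $F$ that replace submodularity. Section 4 gives the hardness results and algorithms.

## 2 Applications

**Consensus with private metrics.** Each of $m$ parties publishes a preferred set $B_i$, such as a segmentation or a summary, and measures disagreement by its own $f_i$. If the scores of a candidate are aggregated before they are revealed, the coordinator has exactly $\mathcal B$ and an oracle for $F$.

**Clustering data from several sources.** The mean-finding step in SH clustering is an instance of SH-min [1]. If documents come from $d$ sources, each with its own metric, then $d$ is typically much smaller than $m$. Our algorithm can treat the clustering cost as a black box and need not know which documents share a source.

## 3 Properties of sums of submodular Hamming distances

We scale $F$ so that its nonzero values are at least 1, and set $W=F(\emptyset)+F(V)$. Then $F\le W$, because $f_i(V)\le f_i(B_i)+f_i(V\setminus B_i)$. An algorithm is *efficient* if it uses $\mathrm{poly}(n,m,1/\epsilon,\log W)$ queries and arithmetic operations.

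The obvious sum-oracle algorithms fail already for two terms.

**Example 3.1.** Let $n=4$, $B_1=\emptyset$ and $B_2=V$, with
$$f_1(Y)=\min\{1,|Y\cap\{1,2\}|\}+\eta|Y|,\qquad f_2(Y)=\min\{1,|Y\cap\{3,4\}|\}+\eta|Y|.$$
Both $B_i$ have value $1+4\eta$, and no single flip improves either. The set $\{3,4\}$ has value $4\eta$.

We therefore flip many elements in sequence. Let $D\subseteq V$ and $H:2^D\to\mathbb R$. An ordering $v_1,v_2,\dots$ of $D$, with prefixes $S_a=\{v_1,\dots,v_a\}$, defines the *chain vector*
$$\gamma(v_a)=H(S_a)-H(S_{a-1}).$$
We write $\gamma(T)=\sum_{v\in T}\gamma(v)$.

The first lemma records what the ellipsoid algorithm for submodular minimization [5] achieves on an arbitrary function. El Halabi and Jegelka [6] earlier used chain vectors as approximate subgradients for non-submodular functions.

**Lemma 3.2.** *Suppose all chain vectors of $H$ have entries in $[-M,M]$, and let $0<\Delta\le M$. There is a deterministic procedure Chain-Min$(H,\Delta)$ that uses $\mathrm{poly}(n,\log(M/\Delta))$ queries and operations and returns a set $S\subseteq D$ with the following property. If $T\subseteq D$ and $c\in\mathbb R$ satisfy $\gamma(T)\le c$ for every chain vector $\gamma$, then*
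$$H(S)\le H(\emptyset)+c+\Delta.$$

*Proof.* The case $D=\emptyset$ is trivial. Otherwise run the ellipsoid method from the ball circumscribing $[0,1]^D$. At a center outside the cube, cut with a violated facet. At a center $x$ inside it, order $D$ by decreasing $x_v$, query all prefixes, and use the resulting chain vector to keep the halfspace $\{y:\gamma\cdot y\le\gamma\cdot x\}$. Return the best set $S$ queried.

Put $x_{v_0}=1$ and $x_{v_{|D|+1}}=0$. At each center in the cube,
$$\gamma\cdot x=\sum_{a=0}^{|D|}(x_{v_a}-x_{v_{a+1}})\bigl(H(S_a)-H(\emptyset)\bigr)\ge H(S)-H(\emptyset),$$
since the coefficients are nonnegative and sum to 1. If $\gamma=0$ we may stop, as $\gamma\cdot x=\gamma(T)\le c$.

Otherwise consider the points of the cube within $\ell_\infty$-distance $\Delta/(nM)$ of $\mathbf 1_T$. They form a box of volume $(\Delta/(nM))^{|D|}$. After $O(n^2\log(2nM/\Delta))$ steps the ellipsoid has smaller volume, so a chain vector has cut off some point $y$ of the box. At that step, $\gamma\cdot x<\gamma\cdot y\le c+\Delta$. ∎

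Now consider walking from a set $A$ to a target $C$. Some flips move toward an unknown comparison set $Z$. The next lemma bounds their total effect, however they are interleaved with the other flips.

**Lemma 3.3.** *For $A,C,Z\subseteq V$, define*
$$D=A\triangle C,\qquad T=D\cap(A\triangle Z),\qquad E_j=Z\triangle B_j,\qquad P_j=E_j\setminus(A\triangle Z).$$
*Every chain vector $\gamma_j$ of the function $S\mapsto f_j(A\triangle S\triangle B_j)$ on $2^D$ satisfies:*

(a) $\gamma_j(T)\le f_j(E_j)-f_j(P_j\setminus D)$;

(b) $\gamma_j(T)\le f_j(P_j)-f_j(A\triangle B_j)$, *provided $C=B_j$;*

(c) $\gamma_j(T)\le 2f_j(E_j)+f_j(Z\triangle C)-f_j(A\triangle B_j)$.

*Proof.* Flipping $v\in T$ makes the current set agree with $Z$ at $v$. So $v$ enters the argument of $f_j$ if it lies in $T^+=T\cap E_j$, and leaves the argument if it lies in $T^-=T\setminus E_j$.

When an element of $T^+$ enters, the argument already contains $P_j\setminus D$ and all earlier elements of $T^+$. Submodularity and telescoping give
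$$\gamma_j(T^+)\le f_j(T^+\mid P_j\setminus D)\le f_j(E_j)-f_j(P_j\setminus D).\tag{1}$$
Since $\gamma_j(T^-)\le0$, this proves (a).

Suppose next that every argument along the chain lies in $K\cup T^-$, for some set $K$ disjoint from $T^-$. When an element of $T^-$ leaves, what remains is contained in $K$ together with the later elements of $T^-$. Hence
$$\gamma_j(T^-)\le-f_j(T^-\mid K)\le f_j(K)-f_j(A\triangle B_j).\tag{2}$$

If $C=B_j$, then $T^+=\emptyset$, all arguments lie in $D$, and $D\setminus T=P_j$. Taking $K=P_j$ proves (b).

For (c), take $K=E_j\cup(Z\triangle C)$. The sets $B_j$, $Z$ and $C$ agree at each $v\notin K$. Such a $v$ can appear in an argument only if $A$ differs from all three at $v$, that is, only if $v\in T^-$. Now add (1) and (2), and use $f_j(K)\le f_j(E_j)+f_j(Z\triangle C)$. ∎

## 4 Minimization with a sum oracle

In each setting we give hardness first and then an algorithm. The hardness proofs use the standard indistinguishability argument [4, 7, 8], with $\mathcal B$ fixed and public.

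**Lemma 4.1.** *Fix $\mathcal B$ and a set function $F_0$. Let $F$ be a random objective with these $B_i$, such that $\Pr[F(A)\ne F_0(A)]\le\pi$ for each fixed $A$. Any randomized algorithm making $Q$ queries outputs a set with $F(A)=F_0(A)$ with probability at least $1-(Q+1)\pi$.*

*Proof.* Fix the algorithm's coins and run it against $F_0$. With the stated probability, $F$ and $F_0$ agree on its queries and its output. The run against $F$ is then identical. ∎

### 4.1 Unconstrained setting

**Theorem 4.2.** *For every $m\ge3$ and $\epsilon>0$ there is a $c>0$ such that the following holds for infinitely many $n$. Any sum-oracle algorithm that achieves the factor $m-1-\epsilon$ for unconstrained SH-min with probability at least $1/2$ makes at least $e^{cn}$ queries.*

The construction hides a small set $U_i$ in each of $m-1$ blocks. Choosing $U_i$ saves one unit in term $i$, and the last term charges one unit for choosing any number of the $U_i$. Choosing all of them is thus very profitable. At sets uncorrelated with the $U_i$, the savings and the charge cancel to first order. We remove the higher-order terms with a slowly varying cutoff, an idea due to Vondrák [8]. The additional difficulty is to keep every term a polymatroid without letting any $B_i$ depend on the hidden sets.

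*Proof.* Let $\ell=m-1$, and let $\eta$ be small with $1/\eta$ an integer. Constants in $O(\cdot)$ depend only on $\ell$. Split $V$ into blocks $V_1,\dots,V_\ell$ of size $N$, a multiple of $1/\eta$. Set
$$B_i=V_i\quad(i\le\ell),\qquad B_m=\emptyset.$$
Choose each $U_i\subseteq V_i$ uniformly among sets of size $\eta N$, and let $U=\bigcup_iU_i$. For $A\subseteq V$, write
$$u_i=\frac{|A\cap U_i|}{\eta N},\qquad t_i=\frac{|A\cap V_i|}{N},\qquad x=u-t.$$

**The cutoff.** Treat $(u,t)\in[0,1]^{2\ell}$ as independent variables, and define
$$q(u)=1-\prod_i(1-u_i),\qquad w_i(t)=\prod_{j\ne i}(1-t_j),\qquad R=q(u)-q(t)-\sum_iw_i(t)x_i.$$
Since $w_i=\partial_iq$, the polynomial $R$ is a first-order Taylor remainder. Thus $R=O(\|x\|^2)$, $\nabla R=O(\|x\|)$ and $\nabla^2R=O(1)$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $0<\delta<\eta$, put
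$$s=\sum_i(|x_i|-\delta)_+^2,\qquad \beta(s)=\zeta\!\left(\frac{\ln(s/\delta^2)}{\ln(\eta^2/\delta^2)}\right),\qquad \chi=\beta(s)R,$$
with $\beta(0)=1$. Choose $\delta$ so small that $|s\beta'(s)|\le\eta$ and $|s^2\beta''(s)|\le\eta$ for all $s$.

The function $\chi$ has a Lipschitz gradient and is smooth off the hyperplanes $|x_i|=\delta$. All second derivatives below are taken off these hyperplanes.

On the support of $\beta$ we have $\|x\|_\infty\le\delta+\sqrt s\le2\eta$. Wherever $\beta'$ or $\beta''$ is nonzero we have $s\ge\delta^2$, and so $\|x\|_\infty\le2\sqrt s$. At such points $R=O(s)$, both $\nabla R$ and $\nabla s$ are $O(\sqrt s)$, and $\nabla^2s=O(1)$. The product rule now gives
$$\chi=O(\eta),\qquad\nabla\chi=O(\eta),\qquad\nabla^2\chi=\beta\,\nabla^2R+O(\eta).\tag{3}$$

**The last term.** Let $\theta=C_1\eta$, where $C_1$ is a sufficiently large constant depending on $\ell$. Define
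$$p_i(u)=u_i\Bigl(\ell+2+\sum_{j\ne i}(1-u_j)\Bigr),\qquad g(u,t)=q(u)-\chi-\theta s+\theta\sum_ip_i(u).$$
Using (3), we check the derivatives of $g$. In the first three items, the $O(\eta)$ terms do not depend on $C_1$.

- We have $\partial_iq\ge0$, $|\partial_{u_i}s|\le2$ and $\partial_{u_i}\sum_jp_j\ge3$. Hence $\partial_{u_i}g\ge\theta-O(\eta)\ge0$.
- For $i\ne j$, we have $\partial_{u_i}\partial_{u_j}g=(1-\beta)\partial_i\partial_jq(u)-2\theta+O(\eta)\le0$.
- If $|x_i|>\delta$, then $\partial_{u_i}^2g=-2\theta+O(\eta)\le0$. If $|x_i|<\delta$, then $\partial_{u_i}^2g=0$, because $s$ is locally independent of $u_i$ while $q$, $R$ and the $p_j$ are affine in $u_i$.
- For all $i,j$, we have $\partial_{u_i}\partial_{t_j}g=\beta\,\partial_jw_i(t)+O(\eta)\le O(\eta)$.
- All first and second derivatives in $t$ are $O(1)$.

With $\tau=|A|/N\in[0,\ell]$, define
$$f_m(A)=g(u,t)+\Lambda\bigl((2\ell+1)\tau-\tau^2\bigr).$$
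Extend this formula to $[0,1]^V$ by extending $u$, $t$ and $\tau$ linearly. Differentiation in a coordinate $v\in V_i$ acts on $g$ as
$$\frac1N\Bigl(\frac{\mathbf 1[v\in U]}{\eta}\,\partial_{u_i}+\partial_{t_i}\Bigr).$$
By the list above, every first partial derivative of $f_m$ is at least $(\Lambda-O(1))/N$. Almost everywhere, every second partial derivative is at most $(O(1)-2\Lambda)/N^2$.

Take $\Lambda$ large, depending only on $\ell$. The first partials are then positive. Being Lipschitz, they are also nonincreasing in each coordinate. Since $f_m(\emptyset)=0$, the function $f_m$ is a polymatroid.

**The other terms.** For $i\le\ell$, define $f_i$ by
$$f_i(A\triangle V_i)=1-u_iw_i(t)+\theta\bigl(2\ell+1-p_i(u)\bigr).$$
The set $Y=A\triangle V_i$ has density $1-u_i$ in $U_i$. For $j\ne i$, it has density $u_j$ in $U_j$ and $t_j$ in $V_j$. So $1-u_iw_i(t)$ is the probability that $Y$ meets a random set consisting of one element of $U_i$ and one of each other block, chosen uniformly and independently. Similarly,
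$$2\ell+1-p_i(u)=(\ell+2)(1-u_i)+\sum_{j\ne i}\bigl(1-u_i(1-u_j)\bigr)$$
is a nonnegative combination of probabilities that $Y$ meets a random set. Thus $f_i$ is a coverage function, and hence a polymatroid. Finally, add $\eta|Y|/n$ to all $m$ functions to make them positive.

**The gap.** The $p_i$ cancel in the sum, leaving
$$F=F_0+(1-\beta(s))R-\theta s,$$
where
$$F_0(A)=\ell+\Bigl[q(t)-\sum_it_iw_i(t)\Bigr]+\theta\ell(2\ell+1)+\Lambda\bigl((2\ell+1)\tau-\tau^2\bigr)+\frac\eta n\sum_{i=1}^m|A\triangle B_i|.$$
The function $F_0$ does not depend on $U$. The bracket is the probability that at least two of $\ell$ independent events, with probabilities $t_i$, occur. Therefore $F_0\ge\ell$ everywhere.

If $\|x\|_\infty\le\delta$, then $s=0$ and $F=F_0$. For a fixed $A$, Hoeffding's inequality for sampling without replacement [9] shows that this fails with probability at most $2\ell e^{-2\delta^2\eta N}$.

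At $A=U$ we have $u_i=1$ and $t_i=\eta$. The first $\ell$ terms are then $O(\eta)$, and the last is $1+O(\eta)$. Choose $\eta$ so that $\ell/F(U)>\ell-\epsilon$, and apply Lemma 4.1. ∎

The exponent $c$ in Theorem 4.2 deteriorates with $m$. A different construction shows that the linear loss persists when $m$ grows with $n$, even exponentially.

**Theorem 4.3.** *There are absolute constants $c,L>0$ such that the following holds for all large $n$ and all $3\le m\le e^{cn}$. Any sum-oracle algorithm that achieves a factor below $m/(5L)$ with probability at least $1/2$ makes $\Omega(e^{n/256})$ queries.*

*Proof.* Identify $A$ with $x\in\{\pm1\}^n$, where $x_v=1$ means $v\in A$. Write $\langle x,y\rangle=\frac1n\sum_vx_vy_v$. For small enough $c\le1/256$, a random choice and a union bound give sign vectors $b_1,\dots,b_{m-2}$ with
$$|\langle b_i,\mathbf 1\rangle|\le\tfrac1{128},\qquad|\langle b_i,b_j\rangle|\le\tfrac1{128}\quad(i\ne j).$$
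Fix these as $B_1,\dots,B_{m-2}$, and let $B_{m-1}=\emptyset$ and $B_m=V$.

Choose a hidden set $Z$ uniformly, with sign vector $z$. Let $\phi(r)=(2r-1)_+^3$, and for $i\le m-2$ define
$$f_i(Y)=1-\phi\Bigl(1-\tfrac4n\bigl|Y\setminus(Z\triangle B_i)\bigr|\Bigr).$$
This is a nondecreasing concave function of a nonnegative modular function, and it vanishes at $\emptyset$, so it is a polymatroid. Expanding the count in signs gives
$$f_i(A\triangle B_i)=1-\phi(r_i(x)),\qquad r_i(x)=\langle x-z,b_i\rangle+\langle x,z\rangle.$$
We have $r_i\le1$ on $[-1,1]^n$ and $r_i(z)=1$.

Term $i$ falls below 1 near $B_i$, which could reveal $Z$. We mask all these decreases at once with
$$\Psi(x)=\zeta\bigl(8\langle x,z\rangle-1\bigr)\sum_i\phi(r_i(x)),\qquad x\in[-1,1]^n,$$
where $\zeta$ is the step function used above.

A summand and its first two derivatives vanish unless $\langle x,z\rangle<1/4$ and $r_i(x)>1/2$. These conditions imply $\langle x-z,b_i\rangle>1/4$. If $K\ge1$ indices satisfy them, Cauchy–Schwarz gives
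$$K/4<2\sqrt{K+K^2/128},$$
so $K<128$. Hence, for an absolute constant $L\ge1$, the first partials of $\Psi$ are at most $L/n$ in absolute value and the second partials are at most $L/n^2$.

It follows that $G(x)=\Psi(x)-\frac L2\langle x,\mathbf 1\rangle^2$ is submodular as a set function, with marginals at least $-4L/n$. Define the polymatroids
$$f_{m-1}(Y)=G(Y)-G(\emptyset)+\frac{4L|Y|}n,\qquad f_m(Y)=\frac{4L|Y|}n,$$
and add $|Y|/(2mn)$ to all $m$ functions for positivity. Then
$$F(A)=F_0(A)-\bigl(1-\zeta(8\langle x,z\rangle-1)\bigr)\sum_i\phi(r_i(x))-\Psi(-\mathbf 1),$$
where
$$F_0(A)=m-2+4L+\frac L2\bigl(1-\langle x,\mathbf 1\rangle^2\bigr)+\frac1{2mn}\sum_{i=1}^m|A\triangle B_i|.$$
Thus $F_0\ge m$, while $F(Z)\le5L$.

For a fixed $A$, the values $F(A)$ and $F_0(A)$ differ only if $\langle x,z\rangle>1/8$, or if $-\langle z,b_i+\mathbf 1\rangle>1/4$ for some $i$. Each of these events has probability at most $e^{-n/128}$ by Hoeffding's inequality. Apply Lemma 4.1 with $\pi=me^{-n/128}\le e^{-n/256}$. ∎

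After scaling as in Section 3, the first construction has $W$ bounded independently of $n$, and the second has $W=O(m^2)$. Both theorems therefore apply to efficient algorithms.

We now give the matching algorithm. It repeatedly copies part of some $B_i$ into the current solution. Such steps are known in computer vision as *fusion moves* [10], and summing one inequality per move follows the analysis of expansion moves [11]. Here the search for the best move is not a submodular problem, and we use Lemmas 3.2 and 3.3 in place of solving it.

> **Algorithm 1: Fuse**
>
> **Input:** an oracle for $F$, the sequence $\mathcal B$, and $\epsilon\in(0,1]$.
>
> 1. Let $A$ be the $B_i$ of least value. If $F(A)=0$, output $A$.
> 2. Set $\Delta=\epsilon F(A)/(4m)$.
> 3. For each $i$, run Chain-Min with accuracy $\Delta$ on $S\mapsto F(A\triangle S)$, over $S\subseteq A\triangle B_i$. Call the result $S_i$.
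> 4. If $F(A\triangle S_i)\le F(A)-\Delta$ for some $i$, set $A\leftarrow A\triangle S_i$ and go to step 2. Otherwise output $A$.

**Theorem 4.4.** *Let $m\ge2$, and suppose the $f_i$ fall into $d$ classes, with the functions in each class positive multiples of one another. Without knowing the classes, Fuse efficiently achieves the factor $(1+\epsilon)\min\{m-1,\ d+2\}$ for unconstrained SH-min.*

*Proof.* If the optimum is 0, positivity forces all $B_i$ to coincide, and step 1 succeeds. Otherwise $F\ge1$. Each move multiplies $F(A)$ by at most $1-\epsilon/(4m)$, so there are $O((m/\epsilon)\log W)$ moves. Lemma 3.2 applies with $M=W$, so the algorithm is efficient.

Let $A$ be the output and $Z$ an optimum. Use $E_j$ and $P_j$ from Lemma 3.3, and put $D_i=A\triangle B_i$ and $T_i=D_i\cap(A\triangle Z)$. The stopping rule and Lemma 3.2 give the following fact:
$$\text{if every chain vector in the $i$th call satisfies }\gamma(T_i)\le c,\text{ then }c>-2\Delta.\tag{4}$$

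**The factor $m-1$.** In the $i$th call, apply Lemma 3.3(b) to term $i$ and Lemma 3.3(a) to the others. By (4),
$$f_i(A\triangle B_i)-2\Delta<f_i(P_i)+\sum_{j\ne i}\bigl[f_j(E_j)-f_j(P_j\setminus D_i)\bigr].$$
Summing over $i$ yields
$$F(A)-2m\Delta<(m-1)F(Z)+\sum_j\Bigl[f_j(P_j)-\sum_{i\ne j}f_j(P_j\setminus D_i)\Bigr].\tag{5}$$

Every coordinate of $A$ was copied from some $B_i$, so each $v\in V$ lies outside some $D_i$. Since $P_j\subseteq D_j$, it follows that
$$P_j=\bigcup_{i\ne j}(P_j\setminus D_i).$$
By subadditivity, every bracket in (5) is nonpositive. Hence $(1-\epsilon/2)F(A)\le(m-1)F(Z)$.

**The factor $d+2$.** In a class $I$, choose $i\in I$ with $B_i$ closest to $Z$ in the metric of that class. Then $f_j(E_i)\le f_j(E_j)$ for all $j\in I$. In the $i$th call, apply Lemma 3.3(c) to the terms in $I$ and Lemma 3.3(a) to the rest. By (4),
$$\sum_{j\in I}f_j(A\triangle B_j)-2\Delta<F(Z)+2\sum_{j\in I}f_j(E_j).$$
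Summing over the $d\le m$ classes gives $(1-\epsilon/2)F(A)\le(d+2)F(Z)$.

Both claims follow from $(1-\epsilon/2)^{-1}\le1+\epsilon$. ∎

**Corollary 4.5.** *For every fixed $m\ge2$, the infimum of the factors efficiently achievable for unconstrained SH-min in the sum-oracle model is exactly $m-1$. For instances with at most $d$ distinct metrics and any number of terms, it lies in $[d-1,d+2]$.*

*Proof.* Combine Theorems 4.2 and 4.4, taking $m=d$ for the last lower bound. Lower bounds of at most 1 are trivial. ∎

### 4.2 Constrained setting

We consider the constraint $|A|\ge k$. The constraint $|A|\le k$ reduces to it by complementing $A$ and every $B_i$.

Svitkina and Fleischer [4] show that polynomially many value queries cannot approximate $\min\{f(A):|A|\ge k\}$ within $o(\sqrt{n/\log n})$, even for monotone submodular $f$. Their functions are positive polymatroids, so this is SH-min with every $B_i=\emptyset$ and $f_i=f/m$. Theorem 4.3 also applies, with $k=0$. The hardness is therefore $\Omega(m+\sqrt{n/\log n})$ for $m\le e^{cn}$.

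The next algorithm shows that these two losses add. It starts from the unconstrained solution and enlarges it using a linear reward for size, a device also used in [4].

> **Algorithm 2: Fuse-and-Grow**
>
> **Input:** an oracle for $F$, the sequence $\mathcal B$, and $k$.
>
> Run Fuse with $\epsilon=1/m$ to obtain $A_0$. If $|A_0|\ge k$, output it. Otherwise let $h=\lceil\sqrt n\rceil$. For each power of two $\omega\in[1,2W]$, start from $A=A_0$ and do the following.
>
> 1. Run Chain-Min with accuracy $\omega$ on $S\mapsto F(A\cup S)-\omega|S|/h$, over $S\subseteq V\setminus A$. Call the result $S$.
> 2. Set $A\leftarrow A\cup S$. If this decreased $F$, go to step 1.
> 3. While $|A|<k$, add the element $v\notin A$ that minimizes $F(A\cup\{v\})$.
>
> **Output:** the best final set.

**Theorem 4.6.** *Fuse-and-Grow is an efficient $(m+4\sqrt n+6)$-approximation for SH-min subject to $|A|\ge k$. With separate oracles, starting from Union-Split instead gives the factor $4\sqrt n+8$ for every $m$.*

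*Proof.* Every return to step 1 enlarges $A$, so the algorithm is efficient. Let $Z$ be a constrained optimum. By Theorem 4.4, $F(A_0)\le mF(Z)$; for $m=1$ this is trivial. If $F(Z)=0$, then $A_0=Z$. So assume that $A_0$ is infeasible and $F(Z)\ge1$, and consider a run with $F(Z)\le\omega\le2F(Z)$.

Apply Lemma 3.3(a) with $C=V$. Every chain vector of $S\mapsto F(A\cup S)$ satisfies $\gamma(Z\setminus A)\le F(Z)$. By Lemma 3.2, the set found in step 1 satisfies
$$F(A\cup S)-F(A)\le2\omega+\frac\omega h\bigl(|S|-|Z\setminus A|\bigr).\tag{6}$$

In the last execution of step 1, the left side is nonnegative and $F(A)\le F(A_0)$. So (6) gives both
$$|A\cup S|\ge|A|+|Z\setminus A|-2h\ge k-2h$$
and
$$F(A\cup S)\le F(A_0)+(2+\sqrt n)\,\omega.$$

Step 3 therefore adds at most $2h$ elements. Before each addition there is some $v\in Z\setminus A$. Lemma 3.3(a) with $C=A\cup\{v\}$ shows that adding this $v$ costs at most $F(Z)$, and the greedy choice costs no more. The final value is at most
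$$F(A_0)+(4+2\sqrt n+2h)F(Z)\le F(A_0)+(4\sqrt n+6)F(Z).$$
This proves the first claim. For the second, Union-Split is a 2-approximation to the unconstrained problem [1, Theorem 4.3], so it gives $F(A_0)\le2F(Z)$. ∎

## 5 Conclusion

The sets $B_i$ and the total distance suffice to approximate a submodular Hamming centroid, and for fixed $m$ the best possible factor is $m-1$. Up to an additive constant, each distinct metric adds one to the factor, and a cardinality constraint adds $O(\sqrt n)$. Three gaps remain: the exact threshold between $d-1$ and $d+2$, the constant in Theorem 4.3 when $m$ grows quickly with $n$, and the factor $\sqrt{\log n}$ in the constrained setting.
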